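# Can a Mixture of Logits Be Learned as Cheaply as One? Almost-Linear Query Complexity on All Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observed choices does it take to predict a mixture of $k$ multinomial logits on every subset of $n$ items? For one logit and constant accuracy, the answer is $\Theta(n\log n)$. We show that for every fixed $k$ it is $n^{1+o(1)}$. Our adaptive algorithm runs in time polynomial in $n$, with an exponent independent of $k$. It assumes nothing about item weights, mixing weights, or separation between components. The proof has three steps. First, certification: choices on small slates can prove that, in every significant component, a group of items has either nearly equal or negligible weights. Second, sharing: $n^{1+o(1)}$ queries give every item a partition of its competitors into $n^{o(1)}$ interchangeable groups. Third, prediction: a linear program extrapolates from a few unions of groups to all slates. Unlike for one logit, large slates are necessary: slates of size at most $s$ force $\Omega_k((n/s)^{2k-1})$ queries. The output predicts choices and does not recover the mixture's parameters.

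## 1 Introduction

A multinomial logit (MNL) describes one type of user, who picks from a slate in proportion to fixed item weights. A mixture of MNLs describes a population, and such mixtures approximate every random utility model (McFadden and Train, 2000). A learner offers a slate and sees one choice, made by a user of unknown type. How many such queries are needed to predict the choices on all slates?

The answer is known for one component, where $\Theta(\epsilon^{-2}n\log n)$ queries are necessary and sufficient for $\ell_1$ error $\epsilon$ (Chierichetti et al., 2026). Much less is known for mixtures. Chierichetti, Kumar and Tomkins (2018) learn a uniform mixture of two MNLs from exact choice probabilities, and leave open unequal mixing weights and more components. Tang (2020) learns two components from $O(n^3/\epsilon^2)$ samples. That result assumes a known mixing weight, an identifiability hypothesis, and choice probabilities of order $1/|S|$ on each slate $S$.

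The method for one MNL begins by sorting the items. A mixture has $k$ unrelated orders, and every comparison averages over them. We show that the learner can exploit these orders without recovering them. Our contributions are:

- **Almost-linear learning.** For fixed $k$ and $\epsilon$, every mixture of $k$ MNLs can be learned on all slates from $n^{1+o(1)}$ queries. The exponent one is optimal, and the exponent of the running time does not depend on $k$ (Section 3).
- **Certified and shared structure.** We turn tests on the mixture into guarantees on each significant component, and reuse the certified groups across items (Sections 4 and 5). These groups support prediction with no lower bound on the mixing weights (Section 6).
- **A slate-size obstruction.** Almost-linear query complexity requires slates of size $n^{1-1/(2k-1)-o(1)}$ (Section 6.1).

## 2 Related work

The three learning results above are closest to ours. For general random utility models, Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient, and their learner uses superpolynomially many queries. Oh and Shah (2014) and Zhao, Piech and Xia (2016) study mixtures when one user supplies several comparisons or a ranking. Our oracle returns a single choice per user.

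Several of our tools have earlier sources. Locating a measure through a nonnegative function of small mean is classical in moment problems (Lindsay, 1989). The inclusion–exclusion formula for rank probabilities is due to Block and Marschak (1960). Our leave-one-out progress argument follows Kane et al. (2017), our random landmarks form a net in the sense of Haussler and Welzl (1987), and our covering program is a form of hub labeling (Cohen et al., 2003).

For prediction, we replace a group of softmax entries by its total mass and clear the positive denominator to obtain a convex feasibility problem. Mondal and Shihab (2026) use these two steps for attention prefixes; the second is standard in quasiconvex optimization (Boyd and Vandenberghe, 2004). Rajaraman, Sundaram and Tesfaye (2026) apply alternating sums to the polynomial left after clearing softmax denominators.

## 3 The query model and the main theorem

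A mixture has mixing weights $\pi_1,\dots,\pi_k\ge0$ summing to one, and item weights $w_r(j)>0$ for $j\in[n]$. For $B\subseteq S\subseteq[n]$, write
$$
w_r(S)=\sum_{j\in S}w_r(j),\qquad p_S(B)=\sum_{r=1}^k\pi_r\frac{w_r(B)}{w_r(S)}.
$$
A query names a nonempty slate $S$ and returns an independent draw from $p_S$. We write $S+x$ for $S\cup\{x\}$.

**Theorem 1 (Almost-linear learning).** There is an absolute constant $c$, and for every $k$ a constant $C_k$, with the following property. Let $n\ge16$, $\epsilon\in(0,1)$, and
$$\Lambda=\epsilon^{-1}\exp\sqrt{\log n\log\log n}.$$
Given $n,k,\epsilon$, an algorithm makes at most $n\Lambda^{C_k}$ queries to an arbitrary mixture of $k$ MNLs and builds a predictor $S\mapsto\hat p_S$. With probability at least $1-1/n$,
$$\max_{\emptyset\ne S\subseteq[n]}\|\hat p_S-p_S\|_1\le\epsilon .$$
Building the predictor, and evaluating it on a slate, take time at most $n^c\Lambda^{C_k}$.

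A single MNL is a special case, and an accurate predictor for it can be projected onto an MNL with no further queries. The $\Omega(n\log n)$ bound of Chierichetti et al. (2026) therefore applies. For fixed $k$ and small fixed $\epsilon$, the query complexity is $n^{1+o(1)}$.

**Conventions.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$. A *scale* is an integer $H\ge\exp\sqrt{\log n\log\log n}$ that also exceeds a large constant depending on $k$. Put
$$
\eta=1/H,\qquad \sigma=\eta^6,\qquad \tau=\sigma^9,\qquad \delta=\tau^3,\qquad W=2^H .
$$
Component $r$ is *heavy* if $\pi_r\ge\eta$, and *light* otherwise. Since $\log n\le\log^2H$, we have $W\ge n^{O(1)}H^{O(1)}$.

A tilde marks an empirical estimate, with additive accuracy $\delta$ per probability unless stated otherwise. By Hoeffding's inequality, $H/\xi^2$ queries give accuracy $\xi$ except with probability $e^{-H}$. The whole proof has $n^{O(1)}H^{O(1)}$ failure events, each of probability at most $n^{O(1)}e^{-\Omega(H)}$, so their total probability is below $1/n$. We therefore analyze the algorithm with estimates that are always accurate but otherwise arbitrary. The algorithm stops if it exceeds its budget.

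## 4 Certifying structure in every component

Items can behave alike on average while differing in every component. The following test excludes this.

Let $K$ be a set of $k$ items, called a *cap*, and let $Y$ be disjoint from $K$. The triple $(K,Y,\alpha)$ passes the *frame test* if $|Y|\ge\tau^{-2k}$ and
$$
\Big|\tilde p_{K\cup T}(y)-\frac{\alpha}{k+|T|}\Big|\le\tau
\qquad\text{for all }y\in T\subseteq Y,\ |T|\le3. \tag{1}
$$
Write $z_r(y)=k\,w_r(y)/w_r(K)$.

**Lemma 2 (Componentwise certificate).** If $(K,Y,\alpha)$ passes the frame test, every component with $\pi_r\ge\sigma$ is either

- *flat*: $|z_r(y)-1|\le\sigma$ for all $y\in Y$; or
- *capped*: $z_r(y)\le\sigma$ for all $y\in Y$.

The flat components have total mixing weight $\alpha\pm O(\sigma)$.

*Proof sketch.* By pigeonhole, $Y$ contains three items that agree in every component after clipping. We need not know which three. Their choice probabilities combine into a nonnegative function that vanishes only at $z_r\in\{0,1\}$. Two of them then serve as a reference for every other item (Appendix A).

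We use this test to find groups that look uniform to a given item $i$, called the *anchor*. A *cell* is a set $C$ with a disjoint cap $K$. It is *resolved* for $i\notin C\cup K$ if every heavy component is either

- *flat*: $|\log z_r(x)|\le\eta$ for all $x\in C$; or
- *remote*: $w_r(x)\le w_r(K)/W$ for all $x\in C$, and the ratios $w_r(x)/w_r(i)$, $x\in C$, are all at most $1/W$ or all at least $W$.

In heavy components, the anchor's winning probability then depends on a resolved cell essentially only through the number of its items in the slate. Every subset of a resolved cell is resolved.

An *$r$-interval* of a set $A$ is a set of consecutive elements when $A$ is sorted by $w_r$, with ties broken by index.

**Proposition 3 (Cells resolved for most anchors).** Let $A,V$ be disjoint nonempty sets. With $(|A|+|V|)H^{O(1)}$ queries, one can partition $V$ into $H^{O(1)}$ singletons and cells, and compute sets $X(C)\subseteq X^+(C)\subseteq A$ for each cell, such that:

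1. $C$ is resolved for every $i\in A\setminus X(C)$;
2. $|X^+(C)|\le|A|/H$;
3. there are $r$-intervals $I_r(C)$, possibly empty, with $X(C)\subseteq\bigcup_rI_r(C)\subseteq X^+(C)$.

*Proof sketch.* We search random pools for frames and admit the items that lie deep inside a frame's weight range. One difference of choice probabilities cancels the flat components and detects the anchors inside that range (Appendix B).

## 5 Cells can be shared among anchors

Partitioning the competitors of each anchor separately would cost about $n^2$ queries. The intervals in Proposition 3 let anchors share this work, although the learner does not know them.

**Theorem 4 (Simultaneous partitions).** With $nH^{O(1)}$ queries, one can compute for every $i\in[n]$ a partition $\mathcal P_i$ of $[n]\setminus\{i\}$ into at most $J=H^{O(1)}$ parts. Each part is a singleton or a cell resolved for $i$.

*Proof sketch.* The unknown intervals show that a known linear program is feasible. Rounding any solution covers the unresolved anchor–cell pairs by subproblems with $H$ times fewer anchors, and places each item in $O(\log n)$ of them. We then recurse (Appendix C).

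## 6 From cells to all slates

Each anchor now faces few groups, but these still have too many unions to query.

**Lemma 5 (Extrapolation over blocks).** Let $B\ne\emptyset$ and $G_1,\dots,G_m$ be disjoint sets, and let $\zeta\in(0,1)$. With $H((m+1)/\zeta)^{O(1)}$ queries and one linear program, one can predict, within $\zeta$ and for every $T\subseteq[m]$, the probability that the choice from $B\cup\bigcup_{t\in T}G_t$ lies in $B$.

*Proof sketch.* Fit a rational function with a monotone denominator on small $T$. After clearing denominators, the error is a polynomial of degree at most $2k$, so its values on small sets control all its values (Appendix D.1).

Additive accuracy for each item is not enough, because the errors add over up to $n$ items. Light components, which the cells do not control, cause the same difficulty. We handle both by replacing an unlikely anchor with a block of near-copies and dividing by the block's size. Set
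$$\zeta=H^{-2k-2}(2J)^{-k-1}.$$

**Proposition 6 (Prediction at one scale).** With $nH^{O(1)}$ queries, one can build nonnegative predictions $g_S(i)$ such that, for every slate $S$:

1. $\sum_{i\in S}(p_S(i)-g_S(i))_+=O(\eta)$;
2. if no $\pi_r$ lies in $(\zeta,\eta^{1/3}]$, then $\sum_{i\in S}(g_S(i)-p_S(i))_+=O(\eta^{1/6})$.

*Proof sketch.* A test verifies that a cell consists of near-copies of the anchor in its flat components. A counting argument shows that unlikely anchors without a large such cell carry little probability (Appendix D.2).

Among $k+1$ well-separated scales, one satisfies the condition in part 2. Taking the minimum of their predictions proves Theorem 1 (Appendix D.3).

### 6.1 Large slates are necessary

Adaptivity is needed even for $k=1$, where non-adaptive learners require $\Omega(n^2\log n)$ queries (Chierichetti et al., 2026). Pairs suffice for an optimal adaptive learner in that case. For mixtures they do not.

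**Proposition 7 (Slate-size obstruction).** For every $k$ there is $\epsilon_k>0$ such that any adaptive learner with error $\epsilon_k$ and success probability $2/3$, using slates of size at most $s$, needs $\Omega((n/s)^{2k-1})$ queries.

*Proof sketch.* Two mixtures can differ by a finite difference of order $2k-1$ in the weight of $n-1$ identical items (Appendix E).

## 7 Limitations

The predictor is not itself a mixture of MNLs, and we do not estimate parameters. The exponent $C_k$ is very large, so the result concerns asymptotic complexity and does not give a practical method. Only the number of queries is almost linear; the running time is a larger fixed polynomial. A factor $n^{o(1)}$ and the optimal dependence on $\epsilon$ remain undetermined.

## 8 Discussion and Conclusion

A fixed number of hidden user types does not change the exponent of the query complexity of learning a logit model on all slates. It does change the slates that a learner must offer. Small slates certify which items are interchangeable, and large slates measure the combined effect of those items. It remains open whether $n\,\mathrm{polylog}\,n$ queries suffice, and whether a mixture can be output in comparable time.

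## A Proof of the componentwise certificate

For distinct $y,y',x\notin K$, define
$$
\mu(y,y';x)=(k+1)\,p_{K+y}(y)+(k+2)^2p_{K+y+x}(y)-(k+3)^2p_{K+y+y'+x}(y). \tag{2}
$$
A component with $z_r(y)=z_r(y')=1$ contributes $\pi_r\psi(z_r(x))$, where
$$
\psi(z)=1+\frac{(k+2)^2}{k+1+z}-\frac{(k+3)^2}{k+2+z}
=\frac{(z-1)^2}{(k+1+z)(k+2+z)}=\Omega\big(\min\{1,|z-1|\}^2\big). \tag{3}
$$
If $z_r(y)$ and $z_r(y')$ are within $d$ of one, the contribution differs from this by $O(\pi_rd)$, uniformly in $x$. If $z_r(y)\le d$, the contribution is $O(\pi_rd)$.

**Three reference items.** Cut $(0,\infty)$ into $(0,\tau)$, $(1/\tau,\infty)$, and intervals with endpoint ratio at most $e^\tau$. At most $\tau^{-2}/3$ pieces are needed. Hence some distinct $y_1,y_2,y_3\in Y$ have their $z_r$-values in a common piece for every $r$. Put $z_r=z_r(y_1)$. Averaging (1) over $y\in T=\{y_1,\dots,y_s\}$ gives
$$
\sum_r\pi_r\frac{z_r}{k+sz_r}=\frac\alpha{k+s}\pm O(\tau),\qquad s=1,2,3. \tag{4}
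$$
The two outer pieces cause no difficulty: there, the averaged probability and $z_r/(k+sz_r)$ are both $O(\tau)$ or both $1/s\pm O(\tau)$.

By partial fractions,
$$
\Psi(z)=\frac{z(z-1)^2}{(k+z)(k+2z)(k+3z)}
$$
is a fixed linear combination of the three functions $z/(k+sz)$. The same combination of the numbers $\alpha/(k+s)$ is $\alpha\Psi(1)=0$. Thus $\sum_r\pi_r\Psi(z_r)=O(\tau)$.

Let $F=\{r:z_r\ge1/2\}$ and $d_r(x)=\min\{1,|z_r(x)-\mathbf 1_F(r)|\}$. Since $\Psi(z_r)=\Omega(d_r(y_1)^2)$, Cauchy–Schwarz gives $\sum_r\pi_rd_r(y_1)=O(\tau^{1/2})$. The same holds for $y_2$, because $d_r(y_2)=O(d_r(y_1)+\tau)$. Equation (4) then gives $\sum_{r\in F}\pi_r=\alpha\pm O(\tau^{1/2})$.

**All other items.** Let $x\in Y\setminus\{y_1,y_2\}$. By (1),
$$\mu(y_1,y_2;x)=\alpha\,[1+(k+2)-(k+3)]\pm O(\tau)=O(\tau).$$
By the bounds after (3), this quantity also equals $\sum_{r\in F}\pi_r\psi(z_r(x))\pm O(\tau^{1/2})$. Equation (3) and Cauchy–Schwarz give $\sum_{r\in F}\pi_rd_r(x)=O(\tau^{1/4})$.

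The components in $F$ therefore contribute $\alpha/(k+1)\pm O(\tau^{1/4})$ to $p_{K+x}(x)$. By (1), the others contribute $O(\tau^{1/4})$. Hence every $x\in Y$ satisfies
$$\sum_r\pi_rd_r(x)=O(\tau^{1/4})\le\sigma^2.$$
So $\pi_r\ge\sigma$ implies $d_r(x)\le\sigma$ for all $x\in Y$. The remaining components weigh at most $k\sigma$ in total. This proves Lemma 2. ∎

## B Constructing cells

### B.1 Regular subsets

**Lemma 8.** Let $D$ be a nonempty set of items, $a>0$ and $s\ge1$. There is $D'\subseteq D$ with $|D'|\ge|D|/s^k$ such that, for each $r$, one of the following holds:

- the numbers $\log w_r(x)$, $x\in D'$, lie in one closed interval of length $a$;
- every such interval contains $\log w_r(x)$ for fewer than $|D'|/s$ items $x\in D'$.

*Proof.* While some component satisfies neither condition, restrict to one of its intervals holding at least a $1/s$ fraction of the items. That component satisfies the first condition from then on, so there are at most $k$ steps. ∎

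### B.2 The procedure

Draw $H^2$ *landmarks* uniformly and independently from $A$. Except with probability $kn^2e^{-H/k}$, every $r$-interval of size at least $|A|/(kH)$ contains a landmark.

We use two statistics. For a cap $K$, a set $Y$ and an anchor $i$, let
$$
\chi(i)=\max_{T\subseteq Y,\ |T|=k}p_{T+i}(i)-p_{K+i}(i).
$$
For nonempty $B$ and $x\notin B$, let
$$
e(x,B)=p_{B+x}(x)+\sum_{T\subseteq B}(-1)^{|T|}p_{T+x}(x).
$$
To interpret $e$, draw a component $r$ and give each item $j$ an independent exponential clock of rate $w_r(j)$. The first clock to ring in a slate has the law of the choice. By inclusion–exclusion, $e(x,B)$ is the probability that $x$ rings first or last in $B+x$.

Given $\alpha$, a set $Y'$ *encloses* $x$ if some $B\subseteq Y'\setminus\{x\}$ of size $2k$ has
$$\tilde e(x,B)\le\frac{2\alpha}{2k+1}+\eta^2.$$

Let $\ell=2\tau^{-2k}$ and $N=\delta^{-2k}\ell\,(\ell\delta^{-2})^k=H^{O(1)}$. While more than $N$ items of $V$ are unassigned, run the following round.

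1. Draw a uniform pool $U$ of $N$ unassigned items and make each a singleton.
2. For each $k$-set $K\subseteq U$ and each $y_0\in U\setminus K$, form a candidate $(K,Y,\alpha)$ with $\alpha=(k+1)\tilde p_{K+y_0}(y_0)$. To define $Y$, use two kinds of *probes* on sets $T\subseteq V\setminus K$:
   - $p_{K\cup T}(t)$, where $t\in T$ and $|T|\le3$;
   - $p_{T+u}(u)$, where $|T|=k$ and $u$ is a landmark.

   An item $y\in U\setminus(K+y_0)$ belongs to $Y$ if substituting $y_0$ for $y$ changes by at most $\tau^2$ the estimate of every probe with $y\in T\subseteq U\setminus(K+y_0)$.
3. Keep a candidate if it passes the frame test and $\tilde\chi(u)\le\tau$ for every landmark $u$. Set $Y_0=Y$, and let $Y_{l+1}$ consist of the items of $Y_l$ enclosed by $Y_l$.
4. Assign each unassigned $x$ to the first kept candidate, if any, for which $(K,Y+x,\alpha)$ passes the frame test and $Y_{2H}$ encloses $x$. The items assigned to one candidate form a cell with cap $K$.

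At the end, make the remaining items singletons. For each cell $C$, use its candidate's statistic to define
$$
X(C)=\{i\in A:\tilde\chi(i)\ge\eta^2\},\qquad X^+(C)=\{i\in A:\tilde\chi(i)\ge\eta^4\}.
$$

### B.3 The three guarantees

Fix a cell $C$ and its candidate. Let $b_r$ be the total weight of the $k$ lightest items of $Y$ in component $r$. For $x\in C$, Lemma 2 applies to $Y+x$, with the same flat and capped components as for $Y$.

**Depth.** Suppose $B$ witnesses that an item $y$ is enclosed. The flat components contribute $2\alpha/(2k+1)\pm O(\sigma)$ to $e(y,B)$, and every contribution is nonnegative. In a heavy capped component, $y$ is therefore first or last with probability at most $2\eta<9^{-k}$. This forces
$$2\min_Bw_r<w_r(y)<\tfrac12\max_Bw_r .$$
Indeed, if the right inequality fails, $y$ is first with probability at least $1/(1+4k)$. If the left fails, the next clock to ring is in $B$ with probability at least $1/3$ as long as one of them remains. Then $y$ is last with probability at least $3^{-2k}$.

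So each step from $Y_l$ to $Y_{l+1}$ at least halves the largest weight and doubles the smallest. At least $k$ items of $Y$ are lighter than all of $Y_k$, whence $\min_{Y_k}w_r\ge b_r/k$. Consequently, for every heavy capped $r$,
$$
Wb_r\le w_r(x)\le w_r(K)/W\qquad(x\in C). \tag{5}
$$

**Anchors inside the range.** For capped $r$, write $w=w_r(i)$ and $c_r=w_r(K)$, and define
$$
\phi_r(i)=\frac w{w+b_r}-\frac w{w+c_r}=\frac{c_r-b_r}{w+b_r+c_r+b_rc_r/w}.
$$
Put $\phi_r=0$ for all other components. The last denominator is convex in $w$, so the superlevel sets of $\phi_r$ in $A$ are $r$-intervals.

Consider $p_{T+i}(i)-p_{K+i}(i)$ for a $k$-set $T\subseteq Y$. Flat components and those with $\pi_r<\sigma$ contribute $O(\sigma)$. A capped component contributes a number in $[0,\pi_r\phi_r(i)]$, and attains the upper end when $T$ consists of its $k$ lightest items. Hence
$$
\max_r\pi_r\phi_r(i)-O(\sigma)\le\tilde\chi(i)\le\sum_r\pi_r\phi_r(i)+O(\sigma). \tag{6}
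$$

For part 1 of Proposition 3, let $i\notin X(C)$ and let $r$ be heavy and capped. By (6), $\phi_r(i)\le2\eta$. But $b_r\le\sigma c_r$ implies $\phi_r(i)\ge1/4$ whenever $w\in[b_r,c_r]$. So $w$ lies outside this range, and (5) makes $r$ remote. The other heavy components are flat, so $C$ is resolved for $i$.

For part 2, (6) places $X^+(C)$ in the union of the $k$ intervals $\{i:\pi_r\phi_r(i)\ge\eta^5\}$. By (6) and step 3, none contains a landmark. Each therefore has fewer than $|A|/(kH)$ elements.

For part 3, take $I_r(C)=\{i:\pi_r\phi_r(i)\ge\eta^3\}$. Both inclusions follow from (6).

### B.4 Progress

We claim that every set of $N+1$ items of $V$ has an item $x$ that is assigned whenever the other $N$ items form the pool. The choice of $x$ will depend only on the set, the true weights and the landmarks.

**A structured subset.** For each $r$, cut the line of log-weights at the points $\log w_r(u)+j\delta$, for all landmarks $u$ and integers $|j|\le\lceil\delta^{-1}\log(1/\delta)\rceil$. This gives at most $\delta^{-2}$ pieces. So some $\ell(\ell\delta^{-2})^k$ of the items share a piece in every component.

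Apply Lemma 8 to them with $a=\delta$ and $s=\ell\delta^{-2}$, obtaining $D'$ with $|D'|\ge\ell$. Let $F$ be the set of components satisfying its first condition. We choose $Z\subseteq D'$ of size $\ell$ whose weights differ pairwise by a factor at least $1/\delta$ in every $r\notin F$. If $F=[k]$, any $\ell$ items will do. Otherwise choose greedily; each choice excludes at most
$$k\lceil2\delta^{-1}\log(1/\delta)\rceil\,|D'|/s\le|D'|/\ell$$
items.

Let $K\subseteq Z$ be a $k$-set containing a heaviest item of $Z$ in each component. Pick $y_0\in Z\setminus K$ and put $Z_0=Z\setminus(K+y_0)$. Obtain $Z_{l+1}$ from $Z_l$ by deleting the lightest and heaviest item in each component outside $F$. Each step deletes at most $2k$ items, so $|Z_{2H+1}|>2k+2$. Choose $x\in Z_{2H+1}$.

**The candidate $(K,y_0)$ is kept.** Substituting one item of $Z\setminus K$ for another changes any probe by $O(\delta)$, whatever the other items of $T$ are.

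- For the first kind, in each component the two weights are within a factor $e^\delta$, or both are at most $\delta w_r(K)$.
- For the second kind, they are within a factor $e^\delta$, or both at most $\delta w_r(u)$, or both at least $w_r(u)/\delta$.

Thus $Z_0\setminus\{x\}\subseteq Y$, and $|Y|\ge\tau^{-2k}$. The same comparisons give $\alpha=\sum_{r\in F}\pi_r\pm O(\delta)$. They also show that probes with $T\subseteq Z_0$ are within $O(\delta)$ of $\alpha/(k+|T|)$ and of $p_{K+u}(u)$, respectively.

Now take any probe with $T\subseteq Y+x$. First replace $x$, if present, by an unused item of $Z_0\setminus\{x\}$. Then replace each item in turn by $y_0$, and $y_0$ by an unused item of $Z_0\setminus\{x\}$. By the definition of $Y$, the total change is $O(\tau^2)$. So the candidate is kept, and $(K,Y+x,\alpha)$ passes the frame test.

**The item $x$ is enclosed.** For $l\le2H$ and $y\in Z_{l+1}$, choose a $2k$-set $B\subseteq Z_l\setminus\{x,y\}$ containing $Z_l\setminus Z_{l+1}$. Components outside $F$ contribute at most $2\delta$ to $e(y,B)$. Those in $F$ contribute $2\alpha/(2k+1)\pm O(\delta)$. By induction $Z_l\setminus\{x\}\subseteq Y_l$, and $Y_{2H}$ encloses $x$. This proves the claim.

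Finally, draw the pool $U$ and one more uniform unassigned item. Given their union, the extra item is uniform in it, so it is assigned with probability at least $1/(N+1)$. Each round therefore multiplies the expected number of unassigned items by at most $1-1/(N+1)$. The procedure ends within $(N+1)H$ rounds, except with probability $ne^{-H}$. Each round creates $H^{O(1)}$ parts and costs $H^{O(1)}$ queries per element of $A\cup V$. This proves Proposition 3. ∎

## C Proof of the simultaneous partitions

A subproblem is a pair $(A,V)$ of disjoint nonempty sets. Its goal is to cover $V$, for every $i\in A$, by singletons and cells resolved for $i$. We start with $O(\log n)$ subproblems. For each bit position and bit value, $A$ holds the items with that value and $V$ holds the rest. Every ordered pair of distinct items lies in some $A\times V$.

In a subproblem, apply Proposition 3. Anchor $i$ collects the singletons and the cells with $i\notin X(C)$.

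To cover the remaining pairs, let both $C$ and $h$ range over the cells, and find $a_{ih},b_{Ch}\in[0,1]$ satisfying
$$
\begin{gathered}
a_{ih}=0\ \text{ if } i\notin X^+(h),\qquad \sum_ha_{ih}\le k,\qquad \sum_hb_{Ch}\le2k,\\
\sum_h\min\{a_{ih},b_{Ch}\}\ge1\ \text{ if } i\in X(C).
\end{gathered} \tag{7}
$$
With auxiliary variables for the minima, this is a linear program with known data.

**Feasibility.** Fix $r$ and sweep $A$ in the order of $w_r$. Take the first uncovered point of $\bigcup_CI_r(C)$. Among the intervals containing it, let $I_r(h)$ reach farthest. Cut off the piece from that point to the end of $I_r(h)$, label it $h$, and continue.

The pieces are disjoint. Any $I_r(C)$ meets at most two of them: if it enters a second piece, it contains that piece's first point and so ends inside it.

For each $r$ and each piece labeled $h$, set $a_{ih}=1$ for its anchors, and $b_{Ch}=1$ when $I_r(C)$ meets it. Set all other variables to zero. By part 3 of Proposition 3, this satisfies (7).

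**Rounding.** Take any solution of (7). For each $h$, draw $\lceil3\log n\rceil$ independent uniform thresholds $t\in(0,1]$. For each threshold, create the subproblem
$$
A'=\{i:a_{ih}\ge t\},\qquad V'=\bigcup\{C:b_{Ch}\ge t\},
$$
unless one side is empty.

A pair $(i,C)$ with $i\in X(C)$ is missed with probability at most $n^{-3}$, and there are at most $n^2$ pairs. The number of new subproblems containing a given item is a sum of independent indicators with mean $O(\log n)$. By a Chernoff bound, with probability at least $1/2$ all pairs are covered and every item lies in $O(\log n)$ new subproblems. These conditions can be checked without queries, so we retry up to $H$ times. We then recurse.

**Cost.** Since $A'\subseteq X^+(h)$, we have $|A'|\le|A|/H$. There are thus at most $1+\log n/\log H$ levels. Each item occurs in at most
$$
\big(O(\log n)\big)^{2+\log n/\log H}=H^{O(1)}
$$
subproblems, because $\log n\log\log n\le\log^2H$. The total cost is $nH^{O(1)}$ queries, and each anchor collects $H^{O(1)}$ sets. By induction on the recursion, these cover all other items. Assigning each item to the first set containing it gives $\mathcal P_i$. This proves Theorem 4. ∎

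## D Proofs of the prediction results

### D.1 Extrapolation over blocks

Identify $T\subseteq[m]$ with its indicator vector. The target is
$$
f(T)=\sum_r\frac{\pi_r}{1+\sum_{t\in T}w_r(G_t)/w_r(B)}=\frac{P^*(T)}{Q^*(T)},
$$
where $Q^*$ is the product of the $k$ denominators. On the Boolean cube, $P^*$ and $Q^*$ are multilinear of degree at most $k$. The polynomial $Q^*$ has nonnegative coefficients and constant term one.

Put $\xi=\zeta/(2(2m+1)^{2k})$, and estimate $f(T)$ within $\xi$ for all $|T|\le2k$. Find multilinear $P,Q$ of degree at most $k$, where $Q$ has nonnegative coefficients and constant term one, such that
$$|P(T)-\tilde f(T)Q(T)|\le\xi Q(T)\qquad(|T|\le2k).$$
This linear program is feasible, since $(P^*,Q^*)$ satisfies it.

The polynomial $\Delta=PQ^*-P^*Q$ has degree at most $2k$, and $|\Delta|\le2\xi QQ^*$ on sets of size at most $2k$. For any $T$, Möbius inversion gives
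$$
\Delta(T)=\sum_{T'\subseteq T,\ |T'|\le2k}\ \sum_{T''\subseteq T'}(-1)^{|T'\setminus T''|}\Delta(T'').
$$
There are at most $(2m+1)^{2k}$ terms. Since $QQ^*$ is nondecreasing, each has absolute value at most $2\xi Q(T)Q^*(T)$. Dividing by $Q(T)Q^*(T)$ gives $|P(T)/Q(T)-f(T)|\le\zeta$. This proves Lemma 5. ∎

### D.2 Prediction at one scale

**Canonical slates.** Compute the partitions of Theorem 4. Split each part $C\in\mathcal P_i$ into blocks of sizes $1,2,4,\dots$ for as long as possible, followed by one remainder block. Every number from $0$ to $|C|$ is then a sum of block sizes. For $S\ni i$, let $S^i$ consist of $i$ and, from each part $C$, blocks of total size $|S\cap C|$.

Put $q_r(i)=w_r(i)/w_r(S)$ and $q'_r(i)=w_r(i)/w_r(S^i)$. For every heavy $r$,
$$
q_r(i),\,q_r'(i)\le1/W\qquad\text{or}\qquad e^{-3\eta}\le q'_r(i)/q_r(i)\le e^{3\eta}. \tag{8}
$$
The first alternative holds if $S$ meets a remote cell lying above $i$ in component $r$. Otherwise, remote cells contribute at most $nw_r(i)/W$ to either slate. Flat cells contribute the same amount up to a factor $e^{2\eta}$, and singletons are unchanged. This gives the second alternative.

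**Matching cells.** For a cell $C\in\mathcal P_i$ with cap $K$ and at least two items, fix distinct $y,y'\in C$. By (2) and (3),
$$
\mu(y,y';i)=\sum_{r\text{ heavy and flat}}\pi_r\psi(z_r(i))\pm O(\eta). \tag{9}
$$
Say that $C$ *matches* $i$ if $\tilde\mu(y,y';i)\le\eta^{2/3}$.

**The predictor.** We give $i$ the following *proxies* $(B,K)$. The first is $(\{i\},\emptyset)$. In addition, for each matching cell $C$ and each power of two $m\le|C|$, take the first $m$ items of $C$ as $B$, and the cap of $C$ as $K$.

For each proxy, apply Lemma 5 to $B$, the set $(K+i)\setminus B$, and the blocks with $B\cup K$ removed. This gives a prediction $f_{B,K}(S)$ within $\zeta$ of $p_{B\cup K\cup S^i}(B)$, for all $S\ni i$. The cost is $H^{O(1)}$ queries per anchor. Define
$$
g_S(i)=\max_{(B,K)}\frac{\big(f_{B,K}(S)-(k+2)\zeta\big)_+}{|B|}.
$$

**Proof of part 2.** Under its hypothesis, heavy components have $\pi_r>\eta^{1/3}$, and light ones weigh at most $k\zeta$ in total. In a matching cell, (9) and (3) give $z_r(i)=1\pm O(\eta^{1/6})$ for every heavy flat component. Remote components give $B$ probability at most $n/W\le\zeta$, because $K$ is in the slate. Hence every proxy satisfies
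$$
p_{B\cup K\cup S^i}(B)\le|B|\,\big(1+O(\eta^{1/6})\big)\sum_{r\text{ heavy}}\pi_rq'_r(i)+(k+1)\zeta .
$$
By (8), $g_S(i)\le(1+O(\eta^{1/6}))p_S(i)+2/W$. Summing over $i\in S$ proves part 2.

**Proof of part 1.** Fix $S$. Define
$$
q(i)=\max_{r\text{ heavy}}q_r(i),\qquad R(i)=\{r\text{ heavy}:q_r(i)\ge\eta q(i)\},\qquad \bar p(i)=\sum_{r\in R(i)}\pi_rq_r(i).
$$
We have $\bar p(i)\le q(i)$ and $\sum_iq(i)\le k$. Also $\sum_i(p_S(i)-\bar p(i))\le2k\eta$. It therefore suffices to prove
$$g_S(i)\ge\bar p(i)-O(\eta q(i)) \tag{10}$$
outside a set of items on which $q$ sums to $O(\eta)$.

Discard the items with $q(i)<\eta/n$. For every other item, $q_r(i)\ge\eta^2/n>1/W$ on $R(i)$, so the second alternative of (8) holds there.

Put $\theta=\zeta/\eta$. If $q(i)\ge\theta$, the proxy $(\{i\},\emptyset)$ gives (10).

Suppose $\eta/n\le q(i)<\theta$. Call $i$ *served* if it has a matching cell of size at least $2\theta/q(i)$ in which every $r\in R(i)$ is flat with $|\log z_r(i)|\le3\eta$. For a served item, take the proxy from that cell whose size $m$ lies in $[\theta/q(i),2\theta/q(i))$. Since $(m+k)q(i)=O(\eta)$, every $r\in R(i)$ satisfies
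$$
w_r(B)\ge me^{-4\eta}w_r(i),\qquad w_r(B\cup K\cup S^i)\le(1+O(\eta))\,w_r(S).
$$
Also $\zeta/m\le\eta q(i)$. These bounds give (10).

It remains to bound the unserved items in this range. Group them by $R(i)$ and by the values $\lfloor\eta^{-1}\log q_r(i)\rfloor$ for $r\in R(i)$. There are at most $H^{2k}$ groups. In a group $D$, all $q(i)$ lie in $[q_0,2q_0]$, where $q_0<\theta$ is their minimum.

Apply Lemma 8 to $D$ with $a=2\eta$ and $s=2J$. Suppose that $|D'|\ge4J\theta/q_0$, and pick $i\in D'$. Some part $C\in\mathcal P_i$ satisfies
$$|C\cap D'|\ge\frac{|D'|-1}{J}\ge\frac{|D'|}{2J}\ge\frac{2\theta}{q_0}>2,$$
so $C$ is a cell.

If a heavy component is flat on $C$, the log-weights of $C\cap D'$ lie in an interval of length $2\eta$. By Lemma 8, all log-weights of $D'$ then lie in one such interval. Hence $|\log z_r(i)|\le3\eta$ for every heavy flat component, and $C$ matches $i$ by (9).

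Every $r\in R(i)$ is flat on $C$, since $C$ contains items whose weight is within a factor $e^\eta$ of $w_r(i)$. So $i$ is served, a contradiction.

Therefore $|D|<(2J)^k\cdot4J\theta/q_0$, and $\sum_{i\in D}q(i)\le4(2J)^{k+1}\theta$. Over all groups, the sum is at most $4H^{2k}(2J)^{k+1}\theta=4\eta$. This proves Proposition 6. ∎

### D.3 Combining the scales

Let $H_0=\lceil c_k\Lambda^6\rceil$ for a large constant $c_k$. Let $H_{t+1}=\zeta_t^{-3}$, where $\zeta_t$ is the value of $\zeta$ at scale $H_t$, with $J$ taken to be an integer. Write $\eta_t=1/H_t$. Then $\eta_{t+1}^{1/3}=\zeta_t$, so the $k+1$ intervals
$$(\zeta_t,\eta_t^{1/3}],\qquad t=0,\dots,k,$$
are disjoint. One of them contains no mixing weight.

Run Proposition 6 at each scale, and let $g_S(i)$ be the minimum of the $k+1$ predictions. Part 1, summed over the scales, bounds the total underestimate by $O(\eta_0)$. Part 2, at the scale whose interval contains no mixing weight, bounds the total overestimate by $O(\eta_0^{1/6})$. For large $c_k$ this gives $\|g_S-p_S\|_1\le\epsilon/2$ on every slate. Hence $\hat p_S=g_S/\|g_S\|_1$ has error at most $\epsilon$.

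Every $H_t$ is $\Lambda^{O(1)}$, which gives the query bound. The computation consists of enumerations over pools of size $H_t^{O(1)}$, operations on explicit subsets of $[n]$, and at most $nH_t^{O(1)}$ rational linear programs of size $nH_t^{O(1)}$. Its time is thus an absolute power of $n$ times $\Lambda^{O(1)}$, and the same holds for evaluation. This proves Theorem 1. ∎

## E Proof of the slate-size obstruction

The construction is a quantitative version of the non-identifiability example of Zhao, Piech and Xia (2016). Let $d=2k-1$. For $t=0,\dots,d$, component $t$ gives weight one to item $1$ and weight $(1+t)/n$ to every other item. Form one mixture from the even $t$ and one from the odd $t$, with mixing weights $2^{1-d}\binom dt$. Each has $k$ components.

On slates without item $1$, both mixtures are uniform. On a slate containing item $1$ and $xn$ other items, both are uniform on the other items given that item $1$ is not chosen. Their total variation distance there is
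$$
2^{1-d}\left|\sum_{t=0}^d\frac{(-1)^t\binom dt}{1+(1+t)x}\right|
=\frac{2^{1-d}\,d!\,x^d}{\prod_{t=0}^d\big(1+(1+t)x\big)},
$$
by partial fractions.

On the full slate, $x\in[1/2,1]$, so the distance is at least a constant $\gamma_k>0$. A learner with error $\epsilon_k=\gamma_k/2$ must therefore distinguish the two mixtures with probability at least $2/3$.

On slates of size at most $s$, the distance is at most $d!\,(s/n)^d$. Couple the two runs query by query. After $M$ adaptive queries they differ with probability at most $M\,d!\,(s/n)^d$, and this must be at least $1/3$. This proves Proposition 7. ∎
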